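# On the homotopy type of the set of all efficient points of a multicriteria fractional problem

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper deals with the set $E$ of all efficient points of a multicriteria problem whose objective functions are ratios and whose feasible region may be unbounded. A model often combines a few genuine ratios, such as yields or unit costs, with many linear criteria. We ask how far the number of ratios alone determines the topology of $E$.

For linear fractional problems on a compact polyhedron, $E$ is connected [2, 16, 19]. Contractibility results are known for the efficient points of a closed convex set [14] and for problems with a strongly quasiconcave objective [3, 12]. On an unbounded polyhedron, two ratios may give a disconnected set [5], and $m$ ratios may give $m$ components [10]. Martein [13, Theorem 4.1] proved that $E$ is connected on every polyhedron when there are two objectives, one linear and one linear fractional. More recently, Hieu [9] proved that the weakly efficient set of a convex polynomial problem, without ratios, is connected on unbounded regions too.

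We extend Martein's theorem to a complete homotopy classification. Consider the problems on a polyhedron which have $k$ linear fractional objectives and any finite number of linear ones. We prove the following.

* If $k=1$, then $E$ is empty or contractible.
* If $k\ge2$, the homotopy types of the nonempty sets $E$ are exactly those of the nonempty finite simplicial complexes in which every connected component is a union of $k$ contractible subcomplexes.

Thus, when linear objectives are freely allowed, two ratios give only free fundamental groups, three give all finitely presented groups, and the $d$-dimensional torus needs exactly $d+1$ ratios.

The same classification holds for concave polynomial numerators, positive affine denominators and convex polynomial constraints. Moreover, only the ratios whose denominator is unbounded on the feasible region have to be counted. Sections 2 and 3 establish the restrictions on $E$, and section 4 shows that there are no others.

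## 2. Some properties of the sections of the efficient set

Consider the problem

$$P:\qquad \max\ F(x)=(f_1(x),\dots,f_m(x)),\quad x\in R,\qquad f_i=p_i/q_i .$$

We assume throughout that:

* $R\subseteq\mathbb R^n$ is defined by finitely many inequalities $g_j(x)\le0$, where the $g_j$ are polynomials convex on $\mathbb R^n$;
* the $p_i$ are polynomials concave on $\mathbb R^n$;
* the $q_i$ are affine and positive on $R$.

Inequalities between vectors are componentwise, and $>$ means strict inequality in every component. A point $x^0\in R$ is *efficient* if $x\in R$ and $F(x)\ge F(x^0)$ imply $F(x)=F(x^0)$.

The *order* of $P$ is the number of indices $i$ for which $q_i$ is unbounded on $R$. Linear objectives do not contribute to it, so the problem in Martein's theorem has order at most one. In sections 2 and 3 we fix $k$, with $1\le k\le m$, and assume that $q_{k+1},\dots,q_m$ are bounded on $R$.

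For $z\in\mathbb R^m$ write $\hat z=(z_1,\dots,z_k)$, and similarly $\hat F=(f_1,\dots,f_k)$. Set

$$r^z=(p_i-z_iq_i)_{i=1}^m,\qquad R(z)=\{x\in R:F(x)\ge z\}=\{x\in R:r^z(x)\ge0\}.$$

The components of $r^z$ are concave polynomials, so $R(z)$ is closed and convex. Set also

$$G=\hat F(E)+\mathbb R^k_+,\qquad E(y)=\{x\in E:\hat F(x)\ge y\}\quad(y\in\mathbb R^k).$$

All these sets are semialgebraic by the Tarski–Seidenberg theorem [4]. The topological facts which we use are collected in Appendix A.

Our first goal is to prove that the nonempty sections $E(y)$, $y\in G$, are contractible. We begin with a property of convex polynomials. Its proof is the induction on recession directions used by Belousov and Klatte [1].

**Lemma 2.1.** *Let $g=(g_1,\dots,g_N)$ be any vector of convex polynomials. Let $(b^l)$ be a sequence in $\mathbb R^N$ which is bounded below, and suppose that every system $g(x)\le b^l$ is solvable. Then, along a subsequence, these systems have a bounded sequence of solutions.*

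*Proof.* We use induction on $N$, the case $N=0$ being trivial.

If $b^l_j\to+\infty$ along a subsequence, delete the $j$-th inequality and apply the induction hypothesis to this subsequence. The bounded solutions so obtained satisfy the deleted inequality for large $l$. Hence we may assume that $(b^l)$ is bounded.

Let $x^l$ be the solution of least norm. If $(x^l)$ has no bounded subsequence, we may assume that $|x^l|\to\infty$ and $x^l/|x^l|\to u$. For $x\in\mathbb R^n$ and $t\ge0$, convexity gives

$$g_j(x+tu)=\lim_l g_j\Big(\Big(1-\frac t{|x^l|}\Big)x+\frac t{|x^l|}x^l\Big)\le g_j(x).$$

A nonincreasing convex polynomial on $\mathbb R$ is affine. Therefore $g_j(x+tu)=g_j(x)+t\sigma_j(x)$ for all $t\in\mathbb R$, with $\sigma_j\le0$. This expression is convex in $x$ for every $t$. Dividing by $|t|$ and letting $t\to\pm\infty$, we see that $\sigma_j$ is affine. Being nonpositive on $\mathbb R^n$, it is constant.

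If all the $\sigma_j$ vanish, then $x^l-u$ is a solution of smaller norm for large $l$, which is impossible. So $\sigma_j<0$ for some $j$. Delete this inequality and let $\bar x^l$ be bounded solutions of the remaining ones, along a subsequence. For one sufficiently large $t$, the points $\bar x^l+tu$ solve the whole systems. ∎

In [13, Theorem 2.1], the existence of optimal solutions is preserved when the level required of the linear objective is lowered. The next theorem has the same role here: it puts no condition on $z_{k+1},\dots,z_m$.

**Theorem 2.1.** *Let $z\in\mathbb R^m$ satisfy $\hat z\in G$.*

*i) The map $r^z$ is bounded on $R(z)$.*

*ii) There is $\rho>0$ such that, for every $x\in R(z)$, some $x'\in R(z)$ satisfies $|x'|\le\rho$ and $F(x')\ge F(x)$.*

*Proof.* i) Take $x^0\in E$ with $\hat F(x^0)\le\hat z$ and put $r^0=r^{F(x^0)}$, so that $r^0(x^0)=0$. On $R$, the difference

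$$r^0_i-r^z_i=(z_i-f_i(x^0))\,q_i$$

is nonnegative for $i\le k$ and bounded for $i>k$. Hence $r^0$ is bounded below on $R(z)$.

Suppose that $r^z$ is unbounded on $R(z)$. Since $r^z\ge0$ there, we can find $x^l\in R(z)$ such that

$$1\le\lambda_l=|r^0(x^l)|\to\infty,\qquad r^0(x^l)/\lambda_l\to e\ge0,\qquad |e|=1.$$

By concavity, the point $x^0+(x^l-x^0)/\lambda_l$ solves the system

$$x\in R,\qquad r^0(x)\ge r^0(x^l)/\lambda_l .$$

Lemma 2.1 gives bounded solutions along a subsequence. A cluster point $\bar x\in R$ satisfies $r^0(\bar x)\ge e$, which contradicts the efficiency of $x^0$.

ii) If the assertion is false, choose for each $l$ a point $x^l\in R(z)$ for which it fails with $\rho=l$. Consider the systems

$$x\in R,\qquad -r^z_i(x)\le-r^z_i(x^l),\qquad q_i(x)\le q_i(x^l)\qquad(i=1,\dots,m).$$

The $l$-th system is solved by $x^l$. The right-hand sides are bounded below, by i) and the positivity of the $q_i$. Every solution satisfies

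$$f_i(x)-z_i=\frac{r_i^z(x)}{q_i(x)}\ge\frac{r_i^z(x^l)}{q_i(x^l)}=f_i(x^l)-z_i\ge0,$$

and so has norm greater than $l$. This contradicts Lemma 2.1. ∎

We also need an auxiliary statement for compact regions, which we prove in the form required. Retracting dominated outcomes onto efficient ones is a classical approach (compare [3, 14]). The halving iteration is modelled on Raiffa's arbitration scheme [15].

**Lemma 2.2.** *Let $Q\subseteq R$ be nonempty, compact, convex and semialgebraic. Then the set $E_Q$ of efficient points of $F$ on $Q$ is contractible.*

*Proof.* Put $M=F(E_Q)$ and

$$Z=F(Q)-\mathbb R^m_+,\qquad Z^\circ=\{z:F(x)>z\text{ for some }x\in Q\}.$$

The set $Z$ is closed, $Z^\circ$ is open, and $M$ consists of the maximal elements of $Z$. We first contract $M$.

For $z\in Z^\circ$ let

$$h_i(z)=\max\{f_i(x):x\in Q,\ F(x)\ge z\}>z_i .$$

This function is upper semicontinuous by compactness. Let $x^*$ attain the maximum, and take $x^0\in Q$ with $F(x^0)>z$. By the concavity of $r^z$, the points $x_\tau=(1-\tau)x^*+\tau x^0$, $0<\tau\le1$, satisfy $F(x_\tau)>z$. Hence $h_i(z')\ge f_i(x_\tau)$ for $z'$ near $z$. Letting $\tau\to0$ gives lower semicontinuity.

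Let $T_i(z)$ be obtained from $z$ by replacing $z_i$ with $(z_i+h_i(z))/2$. We have $F(x_\tau)>T_i(z)$ for small $\tau$, so $T_i$ maps $Z^\circ$ continuously into itself. Apply $T_1,\dots,T_m$ cyclically, starting from $z$. The iterates $z^{(j)}$ depend continuously on $z$ and increase to a limit $T(z)\in Z$.

Let $x\in Q$ satisfy $F(x)\ge T(z)$. At every step $j$ at which $T_i$ is applied,

$$f_i(x)\le h_i(z^{(j)})=2z_i^{(j+1)}-z_i^{(j)}.$$

In the limit we get $F(x)=T(z)$. Thus $T(z)\in M$.

Extend $T$ to $Z^\circ\cup M$ by the identity on $M$. To prove continuity, let $z^l\to z$ in this set. The sequence $T(z^l)$ is bounded; let $v\in Z$ be a cluster point. If $z\in M$, then $v\ge z=T(z)$. If $z\in Z^\circ$, then $v\ge z^{(j)}$ for every $j$ by the continuity of the iterates, so again $v\ge T(z)$. In both cases maximality gives $v=T(z)$.

Choose $b$ such that $b<F(x)$ for all $x\in Q$. Then $(v,\tau)\mapsto T((1-\tau)v+\tau b)$ contracts $M$.

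Now let $C\subseteq E_Q$ be compact and semialgebraic. By A.2, $M$ has a compact semialgebraic deformation retract $N\supseteq F(C)$, and $N$ is contractible. The compact semialgebraic set $N'=Q\cap F^{-1}(N)$ satisfies $C\subseteq N'\subseteq E_Q$. The fibre of $F:N'\to N$ over $v$ is the nonempty compact convex set $Q\cap R(v)$. By A.4, $N'$ is contractible, and A.2 now shows that $E_Q$ is contractible. ∎

**Theorem 2.2.** *For every $y\in G$, the set $E(y)$ is empty or contractible.*

*Proof.* Let $C$ be a nonempty compact subset of $E(y)$. Define $z$ by $\hat z=y$ and $z_i=\min_Cf_i$ for $i>k$. Take $\rho$ as in Theorem 2.1, and so large that

$$Q=\{x\in R(z):|x|\le\rho\}$$

contains $C$. Clearly $C\subseteq E_Q$.

Let $x\in E_Q$, and let $\bar x\in R$ satisfy $F(\bar x)\ge F(x)$. Then $\bar x\in R(z)$, so some $x'\in Q$ satisfies $F(x')\ge F(\bar x)\ge F(x)$. These three vectors must coincide, and hence $x\in E$.

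Thus $C\subseteq E_Q\subseteq E(y)$. The conclusion follows from Lemma 2.2 and A.2. ∎

## 3. A covering by contractible sets

In order to assemble the sections, we introduce the semialgebraic set

$$W=\{(x,y)\in E\times G:\ y\le\hat F(x)\}$$

and the map

$$\pi:W\to\mathbb R^{k-1},\qquad \pi(x,y)=(y_1-y_k,\dots,y_{k-1}-y_k).$$

For $k=1$, the target of $\pi$ is a single point.

**Theorem 3.1.** *The set $W$ is homotopy equivalent to $E$, and every nonempty fibre of $\pi$ is contractible.*

*Proof.* Since $G+\mathbb R^k_+=G$, moving $y$ linearly to $\hat F(x)$ is a deformation retraction of $W$ onto the graph of $\hat F$ over $E$.

Let $C$ be a nonempty compact subset of a fibre $\Phi$. The vectors $y$ occurring in $\Phi$ lie on a line with direction $(1,\dots,1)$. Among those occurring in $C$ there is therefore a least one, $y^*\in G$. For $(x,y)\in C$ and $0\le\tau\le1$,

$$y^*\le(1-\tau)y+\tau y^*\le\hat F(x).$$

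Hence moving $y$ linearly to $y^*$ deforms $C$, within $\Phi$, into $E(y^*)\times\{y^*\}$. This subset of $\Phi$ is contractible by Theorem 2.2. By A.2, $\Phi$ is contractible. ∎

Let $\mathcal C_k$ be the class of nonempty finite simplicial complexes in which every connected component is a union of $k$ contractible subcomplexes. Repetitions are allowed, so $\mathcal C_k\subseteq\mathcal C_{k+1}$. Coverings of this kind underlie Ganea's strong category [7]. The next lemma adapts the usual proof that category is bounded by dimension.

**Lemma 3.1.** *Let a nonempty semialgebraic set $S$ be partitioned into finitely many contractible semialgebraic sets $V_i$. Suppose that these are coloured with $k$ colours so that no $V_i$ meets the closure of another set of the same colour. Then $S$ is homotopy equivalent to a complex in $\mathcal C_k$.*

*Proof.* Triangulate $S$ compatibly with the $V_i$ and apply A.1. We obtain a finite complex $N$ homotopy equivalent to $S$. Its vertices are partitioned among full subcomplexes $N_i$, each homotopy equivalent to the corresponding $V_i$. An edge of $N$ joins the barycentres of two simplices, one of which is a face of the other. Hence no edge joins two different $N_i$ of the same colour.

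Let $U_i$ be the set of points of $N$ whose largest barycentric coordinate is attained at some vertex of $N_i$. The $U_i$ are subcomplexes of the barycentric subdivision of $N$, and they cover it.

Multiply the coordinates at the vertices outside $N_i$ by $1-\tau$, $0\le\tau\le1$, and renormalize. This is a deformation retraction of $U_i$ onto $N_i$, so $U_i$ is contractible. A point of $U_i\cap U_j$, $i\ne j$, has positive coordinates at a vertex of $N_i$ and at a vertex of $N_j$, and these two vertices span an edge. So the $U_i$ of one colour are pairwise disjoint.

Fix a colour and a component $N^0$ of the subdivided complex. Take the $U_i\subseteq N^0$ of that colour, together with the individual vertices of $N^0$ which they do not contain. Regard these disjoint contractible subcomplexes as the nodes of a graph, whose edges are the edges of $N^0$ joining different nodes. This graph is connected.

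The union of all the nodes and of the edges of a spanning tree is a subcomplex of $N^0$. It is contractible, because collapsing each node to a point turns it into a tree. The $k$ subcomplexes obtained in this way from the $k$ colours cover $N^0$. ∎

**Theorem 3.2.** *Let $P$ have order at most $k$, and let $E\neq\emptyset$.*

*i) If $k=1$, then $E$ is contractible.*

*ii) If $k\ge2$, then $E$ is homotopy equivalent to a complex in $\mathcal C_k$.*

*Proof.* Since the classes $\mathcal C_k$ increase with $k$, we may assume that $k\le m$. After renumbering the objectives, the previous results apply.

i) The map $\pi$ has a single fibre, so the assertion follows from Theorem 3.1.

ii) By A.3 and A.1, $\pi(W)$ has a triangulation such that $\pi$ is trivial over each of its open simplices $\sigma$. By Theorem 3.1, the sets $\pi^{-1}(\sigma)$ are contractible. Give $\pi^{-1}(\sigma)$ the colour $\dim\sigma\in\{0,\dots,k-1\}$. An open simplex does not meet the closure of another one of the same dimension, and by continuity the same holds for their inverse images. Lemma 3.1 therefore applies to $W$, which is homotopy equivalent to $E$. ∎

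**Remark 3.1.** Part i) contains Martein's theorem. It also covers convex polynomial problems without ratios, which have order zero. For their efficient sets, connectedness is recorded in [9, Remark 18] as the remaining half of [18, Question 9.8].

## 4. On generating an efficient set of prescribed homotopy type

We now prove the converse of Theorem 3.2 ii), using only affine numerators, denominators and constraints.

Let $k\ge2$, and let $K\in\mathcal C_k$ have components $K^1,\dots,K^c$. Write $K^\nu=K^\nu_1\cup\dots\cup K^\nu_k$ with contractible subcomplexes $K^\nu_t$. If $V$ is the vertex set of $K$, regard $K$ as a subcomplex of the simplex

$$\Delta=\Big\{w\in\mathbb R^V_+:\sum_vw_v=1\Big\}.$$

The concave piecewise linear function

$$\psi^\nu_t(w)=\min_{\sigma\in K^\nu_t}\ \sum_{v\notin\sigma}w_v$$

maps $\Delta$ into $[0,1]$ and vanishes exactly on $K^\nu_t$.

A *block* is a pair $a=(\alpha,\beta)\in\mathbb R^k_+\times\mathbb R^k_+$. We associate with it the linear forms

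$$u_j(a)=\alpha_j+\beta_j,\qquad s(a)=\sum_ju_j(a),\qquad D_j(a)=s(a)+\sum_{i<j}\alpha_i .$$

They satisfy $u_j\le s\le D_j\le2s$. For $a\ne0$ put

$$\varphi_j(a)=\frac{u_j(a)}{D_j(a)},\qquad t(a)=\max\{j:u_j(a)>0\}.$$

A nonzero block is *reduced* if $\alpha_i=0$ for all $i\ne t(a)$. This is equivalent to $D_j=s$ for every $j$ with $u_j>0$. Consequently

$$\sum_j\varphi_j(a)\le1,\quad\text{with equality if and only if $a$ is reduced.}\tag{4.1}$$

For a reduced block, $\varphi=u/s$.

We use one block for each component of $K$. Let $A$ be the polyhedron of all families $\mathbf a=(a^1,\dots,a^c)$ of blocks with $\sum_\mu s(a^\mu)\ge1$. Put $\varepsilon_1=1$, $\varepsilon_2=\dots=\varepsilon_k=-1$ and $\omega=4ck$. On $A$ define $k$ linear fractional functions, with positive denominators, by

$$f_j(\mathbf a)=\frac{\sum_\mu\omega^{-\mu\varepsilon_j}\,[\,u_j(a^\mu)+2\mu\varepsilon_jD_j(a^\mu)\,]}{\sum_\mu\omega^{-\mu\varepsilon_j}D_j(a^\mu)} .$$

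If $a^\nu$ is the only nonzero block, then

$$f_j(\mathbf a)=\varphi_j(a^\nu)+2\nu\varepsilon_j.\tag{4.2}$$

The weights have been chosen to keep the different blocks apart, in the following sense.

**Lemma 4.1.** *Let $\theta\in\mathbb R^k_+$ with $\sum_j\theta_j=1$, and let $1\le\nu\le c$. If $\mathbf a\in A$ satisfies $f_j(\mathbf a)\ge\theta_j+2\nu\varepsilon_j$ for all $j$, then $a^\nu$ is its only nonzero block, $a^\nu$ is reduced, and $\varphi(a^\nu)=\theta$.*

*Proof.* Multiply the $j$-th inequality by the denominator of $f_j$ and by $\omega^{\nu\varepsilon_j}$, and sum over $j$. Writing $\delta_{\mu j}=(\nu-\mu)\varepsilon_j$, we obtain $\sum_\mu S_\mu\ge0$, where

$$S_\mu=\sum_j\omega^{\delta_{\mu j}}\big[u_j(a^\mu)-\theta_jD_j(a^\mu)-2\delta_{\mu j}D_j(a^\mu)\big].$$

Since $D_j\ge s$, we have $S_\nu\le0$.

Let $\mu\ne\nu$. The bracket is at most $(1-2\delta_{\mu j})D_j(a^\mu)$. If $\delta_{\mu j}\ge1$, the $j$-th term is therefore at most $-\omega\, s(a^\mu)$, and this case occurs for $j=1$ or for $j=2$. If $\delta_{\mu j}\le-1$, the term is at most $4c\,s(a^\mu)$. Hence

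$$S_\mu\le(-\omega+4c(k-1))\,s(a^\mu)=-4c\,s(a^\mu).$$

It follows that $a^\mu=0$ for all $\mu\ne\nu$. Now (4.2) gives $\varphi(a^\nu)\ge\theta$, and (4.1) gives the remaining assertions. ∎

Consider the problem

$$P_K:\qquad\max\ \Big(f_1(\mathbf a),\dots,f_k(\mathbf a),\ (w_v)_{v\in V},\ \eta+\sum_{\nu,t}\xi^\nu_t\Big)$$

subject to $w\in\Delta$, $\mathbf a\in A$ and, for all $\nu$ and $t$,

$$\xi^\nu_t\le\psi^\nu_t(w),\qquad \xi^\nu_t\le\alpha^\nu_t,\qquad \eta\le\sum_{\mu\ne\nu}s(a^\mu).$$

Each constraint involving $\psi^\nu_t$ is a finite system of linear inequalities. So $P_K$ has a polyhedral feasible region, $k$ linear fractional objectives and $|V|+1$ linear ones.

At an efficient point, $\eta$ and the $\xi^\nu_t$ take their largest feasible values, which depend continuously on $(w,\mathbf a)$. The last objective then equals

$$\Lambda(w,\mathbf a)=\min_\nu\sum_{\mu\ne\nu}s(a^\mu)+\sum_{\nu,t}\min\{\psi^\nu_t(w),\alpha^\nu_t\}.$$

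The efficient set of $P_K$ is therefore homeomorphic to the efficient set $E_K$ of $(f_1,\dots,f_k,w,\Lambda)$ on $\Delta\times A$.

**Lemma 4.2.** *A point $(w,\mathbf a)\in\Delta\times A$ belongs to $E_K$ if and only if:*

*a) it has only one nonzero block, say $a^\nu$;*

*b) this block is reduced;*

*c) $\alpha^\nu_t\ge\psi^\nu_t(w)$ for $t=t(a^\nu)$.*

*Proof.* If a) fails, the first term of $\Lambda$ is positive. Doubling $\mathbf a$ increases $\Lambda$ and changes no other objective.

Suppose that a) holds and b) fails, so that $\alpha^\nu_i>0$ for some $i<t=t(a^\nu)$. Replace $\beta^\nu$ by $\beta^\nu+u(a^\nu)$. Each $u_j$ is doubled, while $D_j$ becomes $2s+\sum_{i<j}\alpha^\nu_i\le2D_j$, with strict inequality for $j=t$. By (4.2), no $f_j$ decreases and $f_t$ increases. The values of $w$ and $\Lambda$ do not change.

Suppose that a) and b) hold and c) fails. Then $\Lambda=\alpha^\nu_t<\psi^\nu_t(w)$. Replace $(\alpha^\nu_t,\beta^\nu_t)$ by $(u_t(a^\nu),0)$, and multiply the whole block by a sufficiently large factor. The new block is reduced and has the same $\varphi$, whereas $\Lambda$ rises to $\psi^\nu_t(w)$. The three conditions are thus necessary.

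Conversely, assume that they hold, so that $\Lambda(w,\mathbf a)=\psi^\nu_t(w)$. Let $(\bar w,\bar{\mathbf a})$ be at least as good in every objective. Since $\bar w\ge w$ and both points lie in $\Delta$, we have $\bar w=w$.

Apply Lemma 4.1 with $\theta=\varphi(a^\nu)$. The only nonzero block of $\bar{\mathbf a}$ is $\bar a^\nu$, it is reduced, and $\varphi(\bar a^\nu)=\varphi(a^\nu)$. In particular $t(\bar a^\nu)=t$, so $\Lambda(w,\bar{\mathbf a})\le\psi^\nu_t(w)$. All the objective values therefore coincide. ∎

**Theorem 4.1.** *For $k\ge2$ and $K\in\mathcal C_k$, the efficient set of $P_K$ is homotopy equivalent to $K$.*

*Proof.* Let $E^\nu$ be the part of $E_K$ on which the nonzero block is $a^\nu$. We have $s(a^\nu)\ge1$ on $E^\nu$ and $s(a^\nu)=0$ on the rest of $E_K$, so $E^\nu$ is open and closed in $E_K$. It suffices to prove that $E^\nu$ is homotopy equivalent to $K^\nu$. We fix $\nu$ and omit it from $\alpha,\beta,\psi_t$.

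STEP 1. Let $e_t$ be the $t$-th unit vector of $\mathbb R^k$, and put

$$B_t=\{(w,\psi_t(w)e_t):w\in\Delta\},\qquad B=B_1\cup\dots\cup B_k.$$

The vector $\xi$ with components $\min\{\psi_j(w),\alpha_j\}$ is continuous on $E^\nu$. By Lemma 4.2 it equals $\psi_t(w)e_t$, where $t=t(a^\nu)$.

Move $\alpha$ linearly to $\xi$, keeping $w$ and $u=\alpha+\beta$ fixed. This preserves a), b), c) and $\xi$. In the coordinates $(w,\alpha,u)$ it is a deformation retraction of $E^\nu$ onto

$$X=\Big\{(w,\alpha,u):\ u\ge\alpha,\ \sum_ju_j\ge1,\ (w,\alpha)\in B_{t(u)}\Big\},$$

where $t(u)$ is the last index at which $u$ is positive.

STEP 2. The projection $X\to B$ has convex fibres. Indeed, for nonzero $u,u'\ge0$ and $0<\tau<1$,

$$t((1-\tau)u+\tau u')=\max\{t(u),t(u')\}.$$

Define a continuous map $u^*$ on $B$ by

$$u_1^*=1,\qquad u_j^*(w,\alpha)=\operatorname{dist}\big((w,\alpha),B_1\cup\dots\cup B_{j-1}\big)\quad(j\ge2).$$

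We have $u^*\ge\alpha$, because $\alpha_1\le1$ and $\alpha_j$ vanishes on $B_1\cup\dots\cup B_{j-1}$. Since the $B_t$ are compact, $t(u^*(w,\alpha))$ is the least $t$ such that $(w,\alpha)\in B_t$. So the graph of $u^*$ lies in $X$. Moving $u$ linearly to $u^*$ is a deformation retraction of $X$ onto this graph, which is homeomorphic to $B$.

STEP 3. The pair $(B_t,K^\nu_t\times\{0\})$ is homeomorphic to $(\Delta,K^\nu_t)$. Since $K^\nu_t$ is a contractible subcomplex of $\Delta$, there is a strong deformation retraction of $B_t$ onto $K^\nu_t\times\{0\}$. For $t\ne t'$,

$$B_t\cap B_{t'}=(K^\nu_t\cap K^\nu_{t'})\times\{0\},$$

and this set is fixed by both deformations. Hence the deformations fit together and retract $B$ onto $K^\nu\times\{0\}$. ∎

Theorems 3.2 and 4.1 together give the classification.

**Theorem 4.2.** *Let $k\ge1$ and let $Y$ be a nonempty topological space. The following statements are equivalent.*

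*i) $Y$ is homotopy equivalent to the efficient set of a problem $P$ which satisfies the assumptions of section 2 and has order at most $k$.*

*ii) $Y$ is homotopy equivalent to the efficient set of a problem on a polyhedron with $k$ linear fractional objectives, having positive denominators, and finitely many linear objectives.*

*iii) Either $k=1$ and $Y$ is contractible, or $k\ge2$ and $Y$ is homotopy equivalent to a finite simplicial complex in which every connected component is a union of $k$ contractible subcomplexes.*

*Proof.* Clearly ii) implies i), and i) implies iii) by Theorem 3.2. For $k\ge2$, iii) implies ii) by Theorem 4.1. For $k=1$ it suffices to take a feasible region consisting of one point. ∎

## 5. Numerical examples

The following examples illustrate the conclusions and the assumptions of Theorem 4.2.

**Example 5.1.** This problem of order one is taken from [11, Example 4.7]:

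$$\max\Big(-\frac{x_2}{x_1+x_2+1},\ x_1+x_2,\ x_2-x_1\Big),\qquad x_1,x_2\ge0 .$$

The objectives are related by

$$f_1=-\frac12+\frac{1-f_3}{2(f_2+1)} .$$

At a point with $f_3<1$, every improvement of $(f_2,f_3)$ lowers $f_1$. A point with $f_3\ge1$ is improved by moving in the direction $(1,1)$. Thus

$$E=\{x\ge0:x_2<x_1+1\},\qquad G=\,]-1/2,+\infty[ .$$

The set $E$ is contractible, as Theorem 3.2 requires. It is not closed, so it is not a retract of $R$.

**Example 5.2.** Two ratios and two linear objectives can give a connected set which is not contractible. Consider

$$\max\Big(\frac{x_3}{x_4+x_2},\ -\frac{x_3}{x_4},\ x_2+2x_1,\ x_2-2x_1\Big)$$

subject to $0\le x_2\le1-|x_1|$, $x_3\ge0$, $x_4\ge1$. We have $f_1+f_2\le0$, with equality exactly when $x_2x_3=0$.

If $x_2x_3>0$, doubling $(x_3,x_4)$ improves $f_1$ and changes no other objective. If $x_2x_3=0$, any point $x'$ at least as good as $x$ has the same values of $f_1$ and $f_2$, and satisfies $x_2'x_3'=0$. Two cases arise.

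a) If $x_3>0$, then $x_3'>0$ and $x_2'=x_2=0$. The linear objectives force $x_1'=x_1$, so $x$ is efficient.

b) If $x_3=0$, then $x$ is efficient exactly when $(x_1,x_2)$ is efficient for the two linear objectives on the triangle, that is, when $x_2=1-|x_1|$.

Hence

$$E=\{x\in R:x_3>0,\ x_2=0\}\cup\{x\in R:x_3=0,\ x_2=1-|x_1|\}.$$

The projection on $(x_1,x_2)$ maps $E$ onto the boundary of the triangle. It has convex fibres and the continuous section $x_3=1-|x_1|-x_2$, $x_4=1$. So $E$ is homotopy equivalent to a circle.

Without the linear objectives, the efficient set is the contractible set $\{x\in R:x_2x_3=0\}$. Linear objectives can therefore change the homotopy type, although only within the limits set by Theorem 4.2.

**Example 5.3.** The assumption on the constraints cannot be replaced by the requirement that $R$ be closed, convex and semialgebraic. Maximize $(x_2+2x_1,\ x_2-x_1)$ on

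$$R=\{x\in\mathbb R^3:\ x_1\ge0,\ x_2\le0,\ x_3\ge0,\ x_1+x_2\le1,\ x_1^2+x_2x_3\le0\}.$$

This set is the intersection of a second-order cone with two halfspaces, but the polynomial $x_1^2+x_2x_3$ is not convex.

The points with $x_2=0$ have $x_1=0$ and maximize $f_1+2f_2$. The points with $x_1+x_2=1$ maximize $2f_1+f_2$. Any other point is improved by a small increase of $x_2$, together with a suitable increase of $x_3$. So $x_1+x_2$ takes exactly the values $0$ and $1$ on $E$, and $E$ is disconnected.

## 6. The problems with two or more ratios

We conclude with some consequences of the classification for problems $P$ satisfying the assumptions of section 2. The number of variables and the total number of objectives are unrestricted. Every realization below is obtained by a linear fractional problem on a polyhedron.

**Theorem 6.1.**

*i) Up to homotopy equivalence, the components of the efficient sets of problems of order at most two are exactly the suspensions of nonempty finite complexes. In particular, their fundamental groups are free.*

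*ii) For $d\ge1$, every nonempty finite complex of dimension at most $d$ is homotopy equivalent to the efficient set of a problem of order $d+1$. In particular, every finitely presented group is the fundamental group of a connected efficient set of a problem of order three.*

*iii) If $P$ has order at most $k$, with $k\ge1$, then the cup product of any $k$ singular cohomology classes of $E$ of positive degree is zero.*

*iv) For $d\ge1$, the least order of a problem whose efficient set is homotopy equivalent to the $d$-dimensional torus is $d+1$.*

*Proof.* i) A connected union of two contractible subcomplexes is homotopy equivalent to the suspension of their intersection. Conversely, a suspension is a union of two cones. So Theorem 4.2 applies. The fundamental group of the suspension of a finite complex with $h\ge1$ components is free of rank $h-1$.

ii) Colour the open simplices of the complex by their dimension, and apply Lemma 3.1 and Theorem 4.1. Every finitely presented group is the fundamental group of a connected finite complex of dimension at most two.

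iii) By Theorem 3.2 it suffices to consider a complex $K=K_1\cup\dots\cup K_k$ with contractible subcomplexes $K_j$. The $j$-th class vanishes on $K_j$, so it comes from $H^*(K,K_j)$. The product then comes from $H^*(K,K)=0$.

iv) The torus has $d$ classes of degree one whose product is nonzero. By iii), the order must exceed $d$. By ii), order $d+1$ is attained. ∎

**Remark 6.1.** By iv), for every $k\ge1$ the problems with $k+1$ ratios give a homotopy type which cannot be obtained with $k$ ratios, however many linear objectives are added.

## Appendix A (Topological tools)

We use freely the elementary homotopy theory of complexes [8]. In particular, collapsing a contractible subcomplex is a homotopy equivalence, and a contractible subcomplex of a contractible complex is a strong deformation retract of it.

**A.1. Triangulation** [6, Chapter 8]. A semialgebraic set $S$ is semialgebraically homeomorphic to the union of a family $\mathcal P$ of open simplices of a finite simplicial complex. The homeomorphism can be chosen so that finitely many given semialgebraic subsets of $S$ correspond to subfamilies.

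For any such family $\mathcal P$, let $N(\mathcal P)$ be the full subcomplex of the barycentric subdivision spanned by the barycentres of the members of $\mathcal P$. It is a strong deformation retract of $\bigcup\mathcal P$. Indeed, each point of $\bigcup\mathcal P$ is a convex combination, with positive coefficients, of the barycentres of a chain of simplices whose largest member lies in $\mathcal P$. It suffices to shrink to zero the coefficients of the simplices outside $\mathcal P$ and to renormalize.

**A.2. Two consequences.** Every compact semialgebraic subset $C$ of $S$ lies in a compact semialgebraic strong deformation retract of $S$. To see this, triangulate compatibly with $C$. Then $C$ is a subcomplex, so it lies in $N(\mathcal P)$.

It follows that a nonempty semialgebraic set is contractible if each of its nonempty compact semialgebraic subsets can be contracted to a point within it.

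**A.3. Hardt's theorem** [4, Theorem 9.3.2]. If $\pi:S\to\mathbb R^d$ is continuous and semialgebraic, then $\pi(S)$ has a finite partition into semialgebraic sets $B$ over which $\pi$ is trivial. This means that $\pi^{-1}(B)$ is homeomorphic to the product of $B$ and a fibre, with $\pi$ corresponding to the projection on $B$.

**A.4. Smale's theorem** ([17], combined with Whitehead's theorem). A continuous surjection between compact triangulable spaces is a homotopy equivalence if all its fibres are contractible and locally contractible.
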